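\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\IA}{\mathrm{IA}}
\newcommand{\PR}{\mathrm{PR}}

\begin{document}

\begin{frontmatter}

\title{Characterizing Solution Concepts by Game-Independent Incomplete Information: A Classification for 2-Person Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the Borel solution concepts of finite 2-person games that follow from common full belief in rationality together with a condition on cautious lexicographic beliefs about utility functions. The condition says nothing about what the opponent chooses, is the same for all games of a given form, and includes common primary belief in the original utility functions. Suppose that the alternative utility functions are fixed in advance and that no admissible choice gives its owner the same payoffs as a mixture of her other choices. Then a concept can be characterized in this way if and only if it depends only on best replies to full-support beliefs and passes a finite test in every game. If the alternatives may also be additive perturbations of the original utility functions, the same holds on all games, with translation invariance replacing the first requirement. Iterated admissibility qualifies in both settings. Proper rationalizability qualifies in the second, and fails in the first once a player has three choices. The models we construct are countably infinite.
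\end{abstract}

\end{frontmatter}

\section{Introduction}

Iterated admissibility and proper rationalizability are two refinements of permissibility (Brandenburger \cite{b92}) which epistemic game theory describes by lexicographic beliefs. The first corresponds to assumption of rationality (Brandenburger et al. \cite{bfk08}, Perea \cite{p12}), the second to respect of preferences (Schuhmacher \cite{sc99}, Asheim \cite{a01}). Both ask a player to be \emph{cautious}, that is, to rule out no choice of her opponent. She must therefore allow that he is irrational.

Incomplete information removes this conflict, because a bad choice can be attributed to a rational opponent with another utility function. Perea and Roy \cite{pr17} characterized $\varepsilon$-proper rationalizability in this way. Liu \cite{l18a,l18b} did so for permissibility, proper rationalizability and iterated admissibility. Belief in rationality is among her conditions for the last concept but not among those for the second, and she asked whether this is what separates the two refinements.

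These characterizations use conditions such as ``every good choice is supported'', which refer to the optimal choices of the game at hand. The models satisfying them are translated, game by game, from models with complete information. So they do not tell us what rationality and uncertainty about utility functions can achieve by themselves. To find out, we fix the hierarchies of beliefs about utility functions \emph{before} the original game $u$ is given, and we restrict beliefs about choices only by common full belief in rationality. We look at types who have the original utility function and express common primary belief in $u$. As $u$ varies, any set of such types generates a solution concept. Which concepts arise?

Theorem 3.1 answers this for all Borel concepts of finite 2-person games. There are exactly two obstructions. The first lies within a game: the predicted sets must be \emph{attainable}, which is decided by a finite procedure. The second is an invariance across games, and it depends on the alternative utility functions allowed.
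\begin{itemize}
\item If the alternatives do not vary with $u$, the concept must depend only on best replies to full-support beliefs. Here sufficiency is proved for \emph{irredundant} games, in which no admissible choice gives its owner the same payoffs as a mixture of her other choices. This restriction cannot be dropped.
\item If the alternatives may also have the form $u_i+v_i$ with $v_i$ fixed, the concept need only be unaffected by adding a function of the opponent's choice to a player's utility. This part covers all games.
\end{itemize}
Consequently one countable system of beliefs of the first kind yields exactly iterated admissibility in all irredundant games of a given form. No such system yields proper rationalizability once a player has three choices, while one of the second kind does (Theorem 3.3). This settles Liu's question for game-independent conditions. We also determine which choices can be selected uniquely in irredundant games (Theorem 3.4), and show that deciding whether a set contains an attainable set is PSPACE-hard (Theorem 3.5).

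The closest earlier results treat one game at a time. Dekel and Fudenberg \cite{df90} showed that small payoff uncertainty weakens iterated admissibility to what is now called permissibility. Weinstein and Yildiz \cite{wy07} showed that, under a richness assumption, any rationalizable action becomes the only one after a suitable change of high-order beliefs. Penta \cite{p13} and Chen et al. \cite{ctx22} studied such selections without richness. Our procedure works with beliefs over sets of choices, an idea found in \cite{ctx22} and in Gossner and Veiel \cite{gv26}. The difference here is that primary belief in $u$ is kept at every order, and that the same hierarchies must give the prescribed prediction in a continuum of games. Keisler and Lee \cite{kl11} gave a game-independent condition for iterated admissibility, but within the framework of \cite{bfk08}, where irrationality is deemed possible. Our first invariance is the part of Mertens' \cite{m03} ordinality that compares games of the same form. The use of players as logical gates is familiar from Daskalakis et al. \cite{dgp09}. Our proof rests on the fact that a lexicographic type can serve as an exact gate with infinitely many inputs, so that a belief hierarchy can evaluate Borel functions of the game.

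Section 2 defines the models and the procedure. Section 3 states and proves the results. Section 4 discusses their meaning and their limits.

\section{Models}

\subsection{Complete information model}

Fix a game form $G=(C_i)_{i\in I}$, where $I=\{1,2\}$ and each $C_i$ is finite with at least two elements. The opponent of $i$ is $j$. Let $V_i$ be the set of real functions on $C_i\times C_j$. A \emph{game} is a pair $u\in V=V_1\times V_2$.

We write $\Delta(X)$ for the distributions on $X$ with countable support, and $\Delta^\circ(X)$ for those with full support. An element is identified with the point mass on it. For sets $M_x$ of distributions, $\sum_x p(x)M_x$ is the set of all $\sum_x p(x)\mu_x$ with $\mu_x\in M_x$, where $x$ runs over the support of $p$.

A \emph{lexicographic belief} on $X$ is a finite sequence $b=(b_1,\dots,b_K)$ in $\Delta(X)$, whose terms are its \emph{levels}. It \emph{deems $x$ possible} if $x$ has positive probability at some level. It deems $x$ \emph{infinitely more likely} than $x'$ if $x$ has positive probability at a level up to and including which $x'$ has none. A lexicographic belief on $C_j$ is \emph{cautious} if it deems every choice possible. It ranks the choices $c\in C_i$ by the lexicographic order of the vectors $(u_i(c,b_1),\dots,u_i(c,b_K))$. Let $O_i(b)$ be the set of optimal choices. For $M\subseteq\Delta(C_j)$ put $O_i(M,\tau)=\bigcup_{\mu\in M}O_i(\mu,\tau)$.

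The following fact goes back to Blume et al. \cite{bbd91}.

\hd{Lemma 2.1 (Merging levels).} For a lexicographic belief $b$ on $C_j$ and finitely many utility functions of $i$, there is $\tau\in\Delta(C_j)$ that ranks $C_i$ as $b$ does under each of them, and whose support is the set of choices that $b$ deems possible.

\hd{Proof.} Take $\tau$ proportional to $\sum_k\varepsilon^kb_k$. For small $\varepsilon>0$, each of the finitely many payoff differences has the sign of its first nonzero term, or is zero if there is none. //

\medskip
We say that $\tau$ \emph{merges} $b$. Merging consecutive levels of a longer belief leaves its ranking unchanged.

\hd{Definition 2.1 (Three solution concepts).} Let $u$ be a game.

(a) The \emph{permissible} choices form the largest pair $(P_1,P_2)$ such that every $c\in P_i$ lies in $O_i(\mu,\tau)$ for some $\mu\in\Delta(P_j)$ and $\tau\in\Delta^\circ(C_j)$.

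(b) Let $S_i^0=C_i$. Let $S_i^{n+1}$ consist of the choices that lie in $O_i(\nu_n,\dots,\nu_0)$ for some distributions $\nu_k$ with support $S_j^k$. The \emph{iteratively admissible} choices are $\IA_i=\bigcap_nS_i^n$.

(c) A \emph{model with complete information} has finite sets $T_i$ of types, each type holding a lexicographic belief on $C_j\times T_j$. Call it \emph{proper} if the following holds whenever $t_i$ deems some pair $(d,t_j)$ possible: $t_i$ deems all pairs in $C_j\times\{t_j\}$ possible, and deems $(d',t_j)$ infinitely more likely than $(d'',t_j)$ if $t_j$ ranks $d'$ strictly above $d''$. The set $\PR_i$ of \emph{properly rationalizable} choices consists of those optimal for a type in some proper model.

\medskip
All these sets are nonempty. The sets $S_i^n$ are those left by $n$ rounds of deleting all weakly dominated choices (Stahl \cite{s95}), and $\IA_i$ is the set of choices possible under common assumption of rationality. See Perea \cite{p12}, Chapters 5--7.

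\hd{Definition 2.2 (Solution concepts and invariance).} A \emph{solution concept} on $\U\subseteq V$ assigns to every $u\in\U$ nonempty sets $\Phi_i(u)\subseteq C_i$. It is \emph{Borel} if $\U$ and all sets $\{u\in\U:c\in\Phi_i(u)\}$ are Borel.

Write $u\approx u'$ if, for each $i$, the difference $u_i-u_i'$ depends only on $j$'s choice. Write $u\sim u'$ if each player has the same best replies in $u$ and $u'$ to every full-support belief. A map on $\U$ is \emph{translation invariant} if it agrees on games related by $\approx$, and \emph{best-reply invariant} if it agrees on games related by $\sim$.

A game is \emph{irredundant} if every choice that is a best reply to a full-support belief is the only best reply to some belief.

\medskip
Clearly $u\approx u'$ implies $u\sim u'$. By Lemma 2.1, if $u\sim u'$ then $O_i(b)$ is the same in both games for every cautious $b$. By the minimax theorem, irredundancy fails exactly when an admissible choice gives its owner the same payoffs as a mixture of her other choices.

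Thus $P$ and $\IA$ are best-reply invariant, and $\PR$ is translation invariant. All three are Borel. Indeed, by the Tarski--Seidenberg theorem the first two are semialgebraic, and so is the third for each fixed number of types and levels.

The next procedure produces pairs $(c,A)$. Such a pair should be read as follows: some hierarchy of beliefs about utility functions allows $c$ and allows nothing outside $A$.

\hd{Definition 2.3 (Attainable sets).} Fix $u$, and let $\K_i^0=\{(c,C_i):c\in P_i\}$. Obtain $\K_i^{n+1}$ by adding to $\K_i^n$ all pairs $(c,A)$ with $c\in A\subseteq C_i$ for which there are $p\in\Delta(\K_j^n)$ and $\tau\in\Delta^\circ(C_j)$ such that
\begin{equation}\label{step}
c\in O_i\Big(\sum_{(d,B)}p(d,B)\,d,\ \tau\Big),\qquad
O_i\Big(\sum_{(d,B)}p(d,B)\Delta(B),\ \tau\Big)\subseteq A.
\end{equation}
Write $c\lhd A$ if $(c,A)\in\K_i^n$ for some $n$. A nonempty set $A\subseteq C_i$ is \emph{attainable} in $u$ if $c\lhd A$ for every $c\in A$.

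\medskip
There are finitely many pairs, so the procedure stops. Each step is a first-order statement about real numbers, so it can be carried out effectively for rational payoffs. Note that $c\lhd A$ and $A\subseteq A'\subseteq C_i$ imply $c\lhd A'$.

\hd{Example 2.1.} The following is the reduced form of a centipede game.
\[
\begin{array}{|c|c|c|}\hline
u_1\backslash u_2& x&y\\\hline
a&2,0&2,0\\\hline
b&1,2&4,1\\\hline
b'&1,2&3,4\\\hline
\end{array}
\]
Here $P=(\{a,b\},\{x,y\})$ and $\IA=(\{a\},\{x\})$. Start from $(x,C_2)$ and let $p$ be the point mass on the last pair obtained. We get $a\lhd\{a,b\}$, then $x\lhd\{x\}$ by taking $\tau(b)>2\tau(b')$, and then $a\lhd\{a\}$. Taking $\tau(b)<2\tau(b')$ now gives $y\lhd\{y\}$, and finally $b\lhd\{b\}$. So $\{a\}$ and $\{b\}$ are both attainable.

\subsection{Incomplete information model}

In Liu \cite{l18a}, a type has a utility function and a lexicographic belief on the opponent's choice-type pairs. We separate the part of such a model that concerns utility functions, and specify it without reference to $u$.

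\hd{Definition 2.4 (Frame).} A \emph{frame} for $G$ consists of nonempty sets $\Theta_i$ of types and, for each $\theta\in\Theta_i$,

(a) a number $\lambda(\theta)\in\{0,1\}$ and a function $v(\theta)\in V_i$, and

(b) a lexicographic belief $\beta(\theta)=(\beta_1(\theta),\dots,\beta_K(\theta))$ on $\Theta_j$, where $K$ may depend on $\theta$.

When the original game is $u$, the utility function of $\theta$ is $\lambda(\theta)u_i+v(\theta)$. The type is \emph{original} if $(\lambda,v)=(1,0)$, and \emph{fixed} if $\lambda=0$. It is \emph{committed to $c$} if it is fixed and gets $1$ from $c$ and $0$ from every other choice. We require

(c) \emph{caution}: if $\theta$ deems $\theta'$ possible and $d\in C_j$, then $\theta$ deems possible a type that is committed to $d$ and has the belief $\beta(\theta')$.

The frame is \emph{plain} if each of its types is original or fixed.

\medskip
Condition (c) adapts Definition 2.5 of \cite{l18a} to frames.

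\hd{Definition 2.5 (Common full belief in rationality).} A \emph{forecast} $X$ assigns a set $X(\theta)\subseteq C_i$ to every $\theta\in\Theta_i$, for both $i$. A lexicographic belief $(b_1,\dots,b_K)$ on $C_j$ is \emph{$X$-consistent} for $\theta$ if
\[
b_k\in\sum_{\theta'}\beta_k(\theta)(\theta')\,\Delta(X(\theta'))\qquad(k=1,\dots,K).
\]
The forecast is \emph{self-justifying} in $u$ if every $c\in X(\theta)$ is optimal, under the utility function of $\theta$, for some $X$-consistent belief. Let $R^u$ be the union of all self-justifying forecasts.

\medskip
This is a lexicographic version of interim rationalizability (Dekel et al. \cite{dfm07}). A self-justifying forecast gives a model in the sense of \cite{l18a}, possibly infinite, in which every type believes in the opponent's rationality. Its types are the pairs $(\theta,c)$ with $c\in X(\theta)$, each holding a belief that justifies $c$. Conversely, take any model in which all types believe in rationality and which projects onto the frame, preserving utility functions and beliefs about types. Its optimal choices form a self-justifying forecast.

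\hd{Lemma 2.2 (Existence).} $R^u(\theta)$ is nonempty and consists of all choices optimal for $\theta$ under some $R^u$-consistent belief. Every $R^u$-consistent belief is cautious.

\hd{Proof.} The map sending $X$ to the forecast of all choices optimal for $X$-consistent beliefs is monotone, and $R^u$ is its greatest fixed point. It is reached by transfinite iteration from the full forecast, with intersections at limit ordinals. Nonemptiness is kept at successor steps, and also at limits because the sets are finite and decreasing. A type committed to $d$ has $R^u=\{d\}$, so the last claim follows from (c). //

\hd{Definition 2.6 (Characterization by a frame).} The \emph{normal} types form the largest set of original types whose first levels are concentrated on that set. A frame \emph{characterizes} a solution concept $\Phi$ on $\U$ if there are sets $D_i\subseteq\Theta_i$ of normal types such that
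\[
\Phi_i(u)=\bigcup_{\theta\in D_i}R^u(\theta)\qquad\text{for all }u\in\U\text{ and }i\in I.
\]
It \emph{fully characterizes} $\Phi$ if this holds with $D_i$ the set of all normal types of $i$.

\medskip
Normal types have the original utility function and express common primary belief in $u$. The sets $D_i$ represent an arbitrary further condition on beliefs about utility functions. Neither the frame nor these sets may depend on $u$.

\section{Characterization}

\subsection{The classification}

\hd{Theorem 3.1 (Characterizable concepts).} Let $\Phi$ be a Borel solution concept on $\U\subseteq V$.

(a) Some frame characterizes $\Phi$ if and only if $\Phi$ is translation invariant and $\Phi_i(u)$ is attainable in $u$ for all $u\in\U$ and $i\in I$.

(b) Suppose that all games in $\U$ are irredundant. Some plain frame characterizes $\Phi$ if and only if $\Phi$ is best-reply invariant and $\Phi_i(u)$ is attainable in $u$ for all $u\in\U$ and $i\in I$.

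In both cases the frame can be taken countable.

\medskip
We first prove necessity. For sufficiency we build auxiliary types whose choices are prescribed functions of $u$, and place them in the later levels of the beliefs of normal types.

\hd{Lemma 3.1 (Necessary conditions).} Consider any frame.

(a) If $u\approx u'$, or if the frame is plain and $u\sim u'$, then $R^u=R^{u'}$.

(b) If $\theta$ is normal, then $R^u(\theta)$ is attainable in $u$.

\hd{Proof.} (a) In either case, each type has the same optimal choices in $u$ and $u'$ against every cautious belief. By Lemma 2.2, $R^u$ is self-justifying in $u'$. So $R^u\subseteq R^{u'}$, and the converse is symmetric.

(b) Write $R=R^u$. A \emph{state} is a pair $x=(\theta,c)$ with $\theta$ normal and $c\in R(\theta)$; put $c_x=c$. For each state fix an $R$-consistent belief $(b_1,\dots,b_K)$ for which $c$ is optimal. Write $b_1=\sum_{\theta'}\beta_1(\theta)(\theta')\sigma_{\theta'}$ with $\sigma_{\theta'}\in\Delta(R(\theta'))$. Then
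\[
\pi_x(\theta',d)=\beta_1(\theta)(\theta')\,\sigma_{\theta'}(d)
\]
is a distribution on the opponent's states. Committed types are not normal, so they occur only after the first level. Hence $(b_2,\dots,b_K)$ is cautious. Let $\tau_x\in\Delta^\circ(C_j)$ merge it. We have
\begin{equation}\label{state}
c_x\in O_i\Big(\sum_{x'}\pi_x(x')\,c_{x'},\ \tau_x\Big),
\end{equation}
and so every $c_x$ is permissible.

For ordinals $\alpha$ define $A^0(x)=C_i$ and
\[
A^{\alpha+1}(x)=O_i\Big(\sum_{x'}\pi_x(x')\Delta(A^\alpha(x')),\ \tau_x\Big),
\]
taking intersections at limits. These sets decrease to a fixed point $A^\infty$.

We claim that $c_x\lhd A^\alpha(x)$ for all $x$ and $\alpha$. For $\alpha=0$ this is permissibility. To pass from $\alpha$ to $\alpha+1$, let $p$ be the image of $\pi_x$ under $x'\mapsto(c_{x'},A^\alpha(x'))$. Since each $\Delta(B)$ is closed and convex,
\[
\sum_{x'}\pi_x(x')\Delta(A^\alpha(x'))=\sum_{(d,B)}p(d,B)\Delta(B).
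\]
Together with (\ref{state}), this gives (\ref{step}). At a limit ordinal, the finite set $A^\alpha(x)$ equals an earlier one. The claim follows.

Now let $X$ be obtained from $R$ by adding $A^\infty(\theta,c)$ to $R(\theta)$ for every state $x=(\theta,c)$. An added choice lies in $O_i(\mu,\tau_x)=O_i(\mu,b_2,\dots,b_K)$ for some
\[
\mu\in\sum_{x'}\pi_x(x')\Delta(A^\infty(x'))\subseteq\sum_{\theta'}\beta_1(\theta)(\theta')\Delta(X(\theta')).
\]
So $X$ is self-justifying, and $A^\infty(\theta,c)\subseteq R(\theta)$. Therefore $c\lhd R(\theta)$ for every $c\in R(\theta)$. //

\medskip
We treat the two parts of the theorem together. In case (a), \emph{equivalent} and \emph{invariant} refer to $\approx$. In case (b) they refer to $\sim$, the games in $\U$ are irredundant, and all frames are plain.

We use two operations on countable frames. The first is countable disjoint union. The second adds countably many new types, in two steps.

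\hd{Step 1.} Give each new type a pair $(\lambda,v)$, a number $\eta\in(0,1)$, and a provisional belief $(\beta_1,\dots,\beta_K)$ on the opponent's old and new types.

\hd{Step 2.} For every old or new type $\theta'$ and every choice $d$ of its owner, add a copy $\theta'[d]$ that is committed to $d$ and has the same final belief as $\theta'$. Old types keep their beliefs. The final belief of a new type is its provisional belief with $\beta_K$ replaced by $(1-\eta)\beta_K+\eta\kappa$. Here $\kappa$ draws $\theta'$ from $(\beta_1+\dots+\beta_K)/K$, draws $d$ uniformly and independently, and returns $\theta'[d]$.

\medskip
The result satisfies caution. Neither operation changes $R^u$ at old types, since these deem only old types possible. We say that a new type \emph{starts with} $(\beta_1,\dots,\beta_K)$ if its provisional belief is $(\beta_1,\dots,\beta_K,\beta_K)$ and $\eta=1/2$. We always include the frame with one type $[c]$ committed to each choice $c$, believing uniformly in the opponent's types $[d]$.

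A type \emph{plays} $c$ in $u$ if $R^u(\theta)=\{c\}$. A function $f:\U\to C_i$ is \emph{realized} by $\theta$ if $\theta$ plays $f(u)$ in every $u\in\U$.

\hd{Lemma 3.2 (Types evaluate Borel functions).} Every invariant Borel function $f:\U\to C_i$ is realized by a fixed type in a countable frame without normal types.

\hd{Proof.} Each type built below is fixed or has its first level on committed types, so none is normal. Number the choices of each player $0,1,\dots$. We use two gates.

(G1) Let $\theta'$ be a type of $j$ and let $\varphi:C_j\to C_i$. Take a fixed type of $i$ that starts with $(\theta')$ and gets $1$ at $(c,d)$ if $c=\varphi(d)$, and $0$ otherwise. It plays $\varphi(d)$ whenever $\theta'$ plays $d$.

(G2) Let $\theta^1,\theta^2,\dots$ be types of $j$. Take a fixed type of $i$ that gets $1$ at $(0,0)$ and $(1,1)$, gets $0$ elsewhere, and starts with
\[
\Big(\tfrac12[1]+\tfrac12\sum_{k\ge1}2^{-k}\theta^k,\ [0]\Big).
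\]
If some $\theta^k$ plays $1$, the first level gives choice $1$ probability above $1/2$, so the new type plays $1$. If all $\theta^k$ play $0$, the first level leaves $0$ and $1$ tied and the second level selects $0$. We call this an \emph{or}-gate. Exchanging $0$ and $1$ gives an \emph{and}-gate, which plays $0$ if some input plays $0$, and $1$ if all inputs play $1$.

Let $\mathcal E$ be the family of subsets of $\U$ whose indicator functions are realized in countable frames without normal types. By (G1), it does not depend on the player and is closed under complements. By (G2) it is closed under countable unions. It contains $\emptyset$, so it is a $\sigma$-algebra. We next find countably many Borel sets in $\mathcal E$ that separate any two inequivalent games.

\emph{Case (a).} Take the sets $E=\{u\in\U:u_i(c,d)-u_i(c',d)>r\}$, for both players, all $c\ne c'$, all $d$, and rational $r$. They separate inequivalent games. To see that $E\in\mathcal E$, let $\theta^k$ start with $([d])$ and have $\lambda=1$. Let its function $v$ be $0$ at $c$, $r+1/k$ at $c'$, and $-k$ at all other choices. For each $u$ and all large $k$, this type plays $c$ if $u\in E$, and $c'$ otherwise. By (G1) we get types $\hat\theta^k$ that, for each $u$ and all large $k$, play the indicator of $E$.

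For each $m$ form the and-gate of $(\hat\theta^k)_{k\ge m}$, and then form the or-gate of all these gates. If $u\in E$, some and-gate plays $1$. If $u\notin E$, every and-gate plays $0$. Hence $E\in\mathcal E$.

\emph{Case (b).} For rational $q\in\Delta^\circ(C_j)$, take an original type that starts with $\sum_dq(d)[d]$, followed by one level $[d]$ for each $d\in C_j$. The choices optimal against these levels are best replies to $q$ and give $i$ identical payoffs. By irredundancy there is just one, say $h_{i,q}(u)$. The sets $\{u\in\U:h_{i,q}(u)=c\}$ are Borel, and they lie in $\mathcal E$ by (G1).

Suppose that $h_{i,q}(u)=h_{i,q}(u')$ for all $i$ and $q$. Let $c$ be a best reply in $u$ to $\tau\in\Delta^\circ(C_j)$. It is the only best reply to some $\mu$, and hence to $(1-t)\tau+t\mu$ for $0<t<1$. So there are rational $q_n\in\Delta^\circ(C_j)$ converging to $\tau$ with $h_{i,q_n}(u)=c$. Then $c$ is a best reply in $u'$ to every $q_n$, and therefore to $\tau$. By symmetry, $u\sim u'$.

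In either case, let $h:\U\to\{0,1\}^{\mathbb N}$ list the indicators of the separating sets. If $E\subseteq\U$ is invariant and Borel, then $h(E)$ and $h(\U\setminus E)$ are disjoint analytic sets. By Lusin's separation theorem (Kechris \cite{k95}, Theorem 14.7), some Borel set $H$ contains the first and misses the second. Thus $E=h^{-1}(H)\in\mathcal E$.

Finally, let $C_i=\{0,\dots,n\}$. For $k=1,\dots,n$, take a type of $j$ realizing the indicator of $\{f\ge k\}$. Let a fixed type of $i$ start with the uniform distribution on these $n$ types. Give it utility $-(c/n-1)^2$ at $(c,1)$, and $-(c/n)^2$ at $(c,d)$ for $d\neq1$. Its first level gives choice $1$ probability $f(u)/n$, so its only best reply is $f(u)$. //

\medskip
The next definition describes, for a single game, the finite structure that the normal types will imitate.

\hd{Definition 3.1 (Scheme).} A \emph{scheme} for $u$ consists of finite nonempty sets $Z_1,Z_2$ of \emph{labels} and, for each $z\in Z_i$, data $c_z\in C_i$, $p_z\in\Delta(Z_j)$ and $\tau_z\in\Delta^\circ(C_j)$ with
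\[
c_z\in O_i\Big(\sum_{z'}p_z(z')\,c_{z'},\ \tau_z\Big).
\]
Its \emph{span} $\Sp$ is the largest map $B$ from labels to sets of choices such that
\begin{equation}\label{span}
B(z)\subseteq O_i\Big(\sum_{z'}p_z(z')\Delta(B(z')),\ \tau_z\Big)\qquad(z\in Z_i,\ i\in I).
\end{equation}

The largest map exists because (\ref{span}) is preserved by unions. Let $L=\max_i|C_i|3^{|C_i|}$. A scheme is \emph{standard} if each $Z_i$ is a copy of $\{1,\dots,L\}$. A smaller scheme can be made standard, without changing its span, by repeating a label and giving the repetitions probability zero. Coding choices by numbers, we regard standard schemes as points of a fixed cube $[0,1]^N$.

We need to pick the same scheme in equivalent games. The usual definable choice argument does this (van den Dries \cite{v98}, Chapter 6).

\hd{Lemma 3.3 (Invariant selection).} Let $W\subseteq V\times[0,1]^N$ be semialgebraic, with sections $W_u$. There is a Borel map on $\{u:W_u\ne\emptyset\}$ whose value at $u$ lies in $W_u$ and depends only on the set $W_u$.

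\hd{Proof.} Fix the coordinates one at a time. The values of the next coordinate that can be completed to a point of $W_u$ form a nonempty finite union of points and intervals. Take the midpoint of its leftmost connected component. This rule is first-order definable, so by the Tarski--Seidenberg theorem it is semialgebraic, and hence Borel. //

\hd{Lemma 3.4 (One frame imitates all the schemes).} Let an invariant Borel map assign to each $u\in\U$ a standard scheme for $u$. Fix $i$, and let $z^*$ be the first label of $i$. There is a countable frame with normal types $\theta^2,\theta^3,\ldots\in\Theta_i$ such that, for every $u\in\U$ and the scheme assigned to it,

(a) $R^u(\theta^m)\subseteq\Sp(z^*)$ for all $m$,

(b) $c_{z^*}\in R^u(\theta^m)$ for all large $m$, and

(c) every normal type $\theta$ has $R^u(\theta)\subseteq\Sp(z)$ for some label $z$ of its owner.

\hd{Proof.} We first show that one list of weights can produce every distribution. Put $a_k=L^{-1}(1-L^{-1})^k$ for $k\ge0$. Let $p$ be a distribution on an ordered set with at most $L$ elements. Give $a_0,a_1,\dots$ in turn to the first element with the largest deficit, where the deficit of $y$ is $p(y)$ minus the weight it has received. Let $g(p,k)$ be the recipient of $a_k$. Just before that step the deficits sum to $La_k$, so the largest is at least $a_k$. Thus all deficits stay nonnegative and tend to zero. The map $g$ is Borel, and
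\begin{equation}\label{split}
\sum_{k:\,g(p,k)=y}a_k=p(y).
\end{equation}

Consider the tree of finite sequences $s$ of nonnegative integers. A node belongs to $i$ if its length is even, and to $j$ otherwise. Using the scheme for $u$, label the nodes by
\[
z_\emptyset(u)=z^*,\qquad z_{sk}(u)=g(p_{z_s(u)},k),
\]
and write $\tau_s(u)=\tau_{z_s(u)}$. Let $\nu$ be uniform on the choices of the opponent of the owner of $s$. For $m\geq2$, put
\[
\tau_s^m(u)=\frac{\tau_s(u)-\nu/m}{1-1/m}
\]
if this vector is nonnegative, and $\tau_s^m(u)=\tau_s(u)$ otherwise.

The functions $u\mapsto g(\tau_s(u),k)$ and $u\mapsto g(\tau_s^m(u),k)$ are invariant and Borel. By Lemma 3.2 they are realized by fixed types $\xi_{s,k}$ and $\xi^m_{s,k}$. To the disjoint union of their frames, add original types $\theta_s^m$ with $\eta=1/m$ and provisional beliefs
\[
\Big(\sum_ka_k\theta^m_{sk},\ \sum_ka_k\xi_{s,k},\ \sum_ka_k\xi^m_{s,k}\Big).
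\]
This frame does not depend on $u$. Its normal types are exactly the $\theta^m_s$. Let $\theta^m=\theta^m_\emptyset$.

Fix $u$. By (\ref{split}), every $R^u$-consistent belief of $\theta_s^m$ has second level $\tau_s(u)$. Let $B(z)$ be the union of the sets $R^u(\theta^m_s)$ over all $m$ and all $s$ with $z_s(u)=z$. For such $s$, the first level of an $R^u$-consistent belief lies in
\[
\sum_ka_k\Delta(R^u(\theta^m_{sk}))\subseteq\sum_{z'}p_z(z')\Delta(B(z')).
\]
A third level can only reduce the set of optimal choices. So $B$ satisfies (\ref{span}), and $B\subseteq\Sp$. This proves (a) and (c).

The scheme contains finitely many $\tau_z$, all with full support. Hence for large $m$ we have $\tau_s(u)\ge\nu/m$ at all nodes simultaneously. The third level of every $R^u$-consistent belief of $\theta_s^m$ is then $(1-1/m)\tau_s^m(u)+\nu/m=\tau_s(u)$. For such $m$, add $c_{z_s(u)}$ to $R^u(\theta^m_s)$ at every node $s$. With $z=z_s(u)$, the belief
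\[
\Big(\sum_{z'}p_z(z')\,c_{z'},\ \tau_z,\ \tau_z\Big)
\]
is consistent with the enlarged forecast by (\ref{split}), and it makes $c_z$ optimal. The enlarged forecast is therefore self-justifying, so it equals $R^u$. This proves (b). //

\hd{Proof of Theorem 3.1. (Only-if)} Invariance follows from Lemma 3.1(a). If $c\in\Phi_i(u)$, then $c\in R^u(\theta)\subseteq\Phi_i(u)$ for some normal $\theta$. Lemma 3.1(b) gives $c\lhd\Phi_i(u)$.

\textbf{(If)} In any game, the pairs $(c,A)$ with $c\lhd A$ are the labels of a scheme with $c_{(c,A)}=c$. For a pair that first appears in $\K_i^{n+1}$, take $p$ and $\tau$ from (\ref{step}). For $(c,C_i)\in\K_i^0$, take $\mu$ and $\tau$ from Definition 2.1(a) and put $p(d,C_j)=\mu(d)$. Induction on the stage of first appearance gives $\Sp(c,A)\subseteq A$. Each player has at most $L$ labels.

For $c\in A\subseteq C_i$, let $W_u^{i,c,A}$ be the set of standard schemes for $u$ in which the first label $z^*$ of $i$ has $c_{z^*}=c$ and $\Sp(z^*)\subseteq A$. We have just shown that it is nonempty if $c\lhd A$. The condition on the span says that each of the finitely many maps $B$ satisfying (\ref{span}) has $B(z^*)\subseteq A$. So these sets are the sections of a semialgebraic set. They involve $u$ only through the sets $O_1(\mu,\tau)$ and $O_2(\mu,\tau)$ with $\tau$ of full support, so they coincide for equivalent games.

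Fix $i$ and $c\in C_i$. Let $c(u)=c$ if $c\in\Phi_i(u)$, and let $c(u)$ be the first element of $\Phi_i(u)$ otherwise. Use Lemma 3.3 to select a scheme from $W_u^{i,c(u),\Phi_i(u)}$. Since $\Phi$ is invariant, Borel and takes finitely many values, this selection is invariant and Borel. Lemma 3.4 gives normal types $\theta^m$ whose sets $R^u(\theta^m)$ all lie in $\Phi_i(u)$, and one of which contains $c$ whenever $c\in\Phi_i(u)$. Take the disjoint union of these frames over $i$ and $c$, and let $D_i$ collect the types $\theta^m$ built for player $i$. //

\medskip
The sets $D_i$ need not contain the types in which their members primarily believe. Full characterization has this further property, and it also has a finite criterion. Say that a scheme \emph{supports} $(X_1,X_2)$ if, for both $i$, we have $\{c_z:z\in Z_i\}=X_i$ and $\Sp(z)\subseteq X_i$ for all $z\in Z_i$.

\hd{Theorem 3.2 (Full characterization).} Both parts of Theorem 3.1 remain true if ``characterizes'' is replaced by ``fully characterizes'' and attainability is replaced by the requirement that, for each $u\in\U$, some standard scheme for $u$ supports $\Phi(u)$.

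\hd{Proof. (If)} Repeat the last construction, selecting among the standard schemes that support $\Phi(u)$ and have $c_{z^*}=c(u)$. By Lemma 3.4(c), all normal types then choose within $\Phi(u)$.

\textbf{(Only-if)} Invariance follows from Lemma 3.1(a). Fix $u$ and use the notation in the proof of Lemma 3.1(b). As labels take all triples $(c_x,A^\infty(x),A^\alpha(x))$. The second entry is a subset of the third, so there are at most $L$ for each player. Represent each label by a pair $(x,\alpha)$ with $\alpha$ least. Then $\alpha$ is $0$ or a successor. Give the label the choice $c_x$, the belief $\tau_x$, and the image of $\pi_x$ under
\[
x'\mapsto(c_{x'},A^\infty(x'),A^\gamma(x')),
\]
where $\gamma=\infty$ if $\alpha=0$, and $\alpha=\gamma+1$ otherwise. By (\ref{state}) this is a scheme.

Induction on $\alpha$ gives $\Sp(c,B,A)\subseteq A$. In particular, $\Sp(c,B,B)\subseteq B$. Labels with $\alpha=0$ give probability only to labels of this last form. Since $A^\infty$ is a fixed point, they satisfy $\Sp(c,B,A)\subseteq B$, and a second induction on $\alpha$ extends this to all labels. Finally, $A^\infty(\theta,c)\subseteq R^u(\theta)\subseteq\Phi_i(u)$, and the choices $c_x$ of player $i$ exhaust $\Phi_i(u)$. So the scheme supports $\Phi(u)$. //

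\subsection{The two refinements of permissibility}

\hd{Theorem 3.3 (Iterated admissibility and proper rationalizability).}

(a) Each of $P$, $\IA$ and $\PR$ is fully characterized on $V$ by a countable frame.

(b) Each of $P$ and $\IA$ is fully characterized on the irredundant games by a countable plain frame.

(c) Suppose that some player has at least three choices. Then no plain frame characterizes $\PR$, or any solution concept contained in $\PR$, on the irredundant games. Nor does any plain frame characterize $\IA$ on $V$.

\hd{Proof.} The irredundant games form a semialgebraic set. So for (a) and (b) it suffices, by Theorem 3.2, to find a supporting scheme in every game. In each case the labels will be the predicted choices themselves, with $c_z=z$.

\emph{Permissibility.} Take $p_c$ and $\tau_c$ from Definition 2.1(a). The unions of the two players' spans have the property stated there, so they lie in $P$.

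\emph{Iterated admissibility.} Choose $r$ with $S^r=\IA$. Each $c\in\IA_i=S_i^{r+1}$ lies in some $O_i(\nu_r,\dots,\nu_0)$, where $\nu_k$ has support $S_j^k$. Let $p_c=\nu_r$, and let $\tau_c$ merge $(\nu_r,\dots,\nu_0)$. This is a scheme.

Suppose that all spans lie in $S^n$, where $n<r$; this holds for $n=0$. A choice in $\Sp(c)$ is optimal for $(\mu,\nu_r,\dots,\nu_0)$ with some $\mu\in\Delta(S_j^n)$. Merging $(\mu,\nu_r,\dots,\nu_n)$ gives one level with support $S_j^n$, so this choice lies in $S_i^{n+1}$. By induction all spans lie in $\IA$.

\emph{Proper rationalizability.} Take one proper model containing, for each $i$ and each $c\in\PR_i$, a type $t_c$ for which $c$ is optimal. Write $b(t)$ for the lexicographic belief of a type $t$ on the opponent's choices. Let $p_c$ be the first level of $b(t_c)$, and let $\tau_c$ merge $b(t_c)$. In a proper model, a pair $(d,t)$ occurs at a first level only if $d$ is optimal for $t$. So $p_c\in\Delta(\PR_j)$, and we have a scheme.

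Let $Y_i$ be the union of the spans of $i$'s labels. For each $y\in Y_i$ there are $\mu_y\in\Delta(Y_j)$ and a type $t^y$ of the model such that $y$ is optimal in the ranking $\succeq_y$ induced by $(\mu_y,b(t^y))$. Add a type $s_y$ with the following three blocks of levels.
\begin{enumerate}
\item One level gives probability $\mu_y(y')$ to $(y',s_{y'})$ for each $y'\in Y_j$.
\item Next come the levels of $t^y$.
\item Last comes one level for each $(d,y')\in C_j\times Y_j$. It is the average of the levels of $t^y$, with all the mass on choice $d$ moved to the pair $(d,s_{y'})$. For fixed $y'$, these levels run from better to worse $d$ according to $\succeq_{y'}$.
\end{enumerate}
The mass moved is positive because $b(t^y)$ is cautious. Each level of the third block has, on $C_j$, the average marginal of the second block, so it breaks no remaining tie. Hence the ranking of $s_y$ is $\succeq_y$.

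The enlarged model is proper. Pairs with old types first occur in the second block, in the order that $t^y$ gives them. Every pair $(d,s_{y'})$ occurs. It first occurs at its own level in the third block, except that $(y',s_{y'})$ may occur in the first block, and $y'$ is optimal for $s_{y'}$. Thus strictly better choices of $s_{y'}$ occur strictly earlier. Since $y$ is optimal for $s_y$, we get $Y_i\subseteq\PR_i$.

(c) Consider the following games.
\[
\begin{array}{|c|c|c|}\hline
u_1\backslash u_2& x&y\\\hline
a&2,1&2,1\\\hline
b&\rho,1&\rho,0\\\hline
b'&\rho',0&\rho',1\\\hline
\end{array}
\]
If the game form is larger, let every further choice give its owner $-1$. Let player 1's payoffs be independent of the column, and let $x$ and $y$ give $0$ against further rows. Let $u$, $u'$ and $u''$ correspond to $(\rho,\rho')=(1,0)$, $(0,1)$ and $(2,0)$.

The games $u$ and $u'$ are irredundant, and $u\sim u'$. In a proper model for $u$, the first level of a type of player 2 that contains $b$ or $b'$ cannot contain $b'$. Hence $\PR_2(u)=\{x\}$. Symmetrically, $\PR_2(u')=\{y\}$. The first claim follows from Lemma 3.1(a).

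Against every belief, a choice optimal in $u$ is optimal in $u''$. In a plain frame $R^u$ is therefore self-justifying in $u''$, so $R^u\subseteq R^{u''}$. But $\IA_2(u)=\{x,y\}$ and $\IA_2(u'')=\{x\}$. This proves the second claim. //

\medskip
By part (a) and Theorem 3.1, the sets $P_i$, $\IA_i$ and $\PR_i$ are attainable in every game. The last claim of part (c) therefore shows that irredundancy cannot be removed from Theorem 3.1(b).

\subsection{Attainable sets}

Attainability has a simple description in two extreme cases. Call a pair of nonempty sets $(X_1,X_2)$ \emph{closed} if $O_i(\Delta(X_j),\tau)\subseteq X_i$ for both $i$ and all $\tau\in\Delta^\circ(C_j)$. This is closure under admissible best replies, a relative of the notions in Kalai and Samet \cite{ks84} and Basu and Weibull \cite{bw91}. Let $U_i=\{c:c\lhd\{c\}\}$.

\hd{Theorem 3.4 (No selection and unique selection).}

(a) Suppose that every permissible choice of either player is the only best reply to some belief on the opponent's permissible choices. Then $P_i$ is the only attainable subset of $C_i$.

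(b) In an irredundant game, either $U_1=U_2=\emptyset$, or $(U_1,U_2)$ is closed and is contained in every closed pair. The second alternative holds whenever $\IA$ or $\PR$ leaves some player a single choice.

\hd{Proof.} (a) We show by induction that $(c,A)\in\K_i^n$ implies $c\in P_i\subseteq A$. This is clear for $n=0$. In (\ref{step}), all $d$ are then permissible, and so is $c$. Also $\sum p(d,B)\Delta(B)\supseteq\Delta(P_j)$, so $A\supseteq P_i$ by the hypothesis. Hence an attainable set must equal $P_i$, which is attainable.

(b) Let $X$ be closed. We show by induction that $(c,A)\in\K_i^n$ implies $A\cap X_i\ne\emptyset$. This is clear for $n=0$. In (\ref{step}), every $B$ then meets $X_j$, so $\sum p(d,B)\Delta(B)$ contains some $\mu\in\Delta(X_j)$. We get $\emptyset\neq O_i(\mu,\tau)\subseteq A\cap X_i$. In particular, $U_i\subseteq X_i$.

Next let $\mu\in\Delta(U_j)$, $\tau\in\Delta^\circ(C_j)$ and $c\in O_i(\mu,\tau)$. By Lemma 2.1 and irredundancy, $c$ is the only best reply to some $q$. Then $O_i(\mu,(\tau+q)/2)=\{c\}$. Putting $p(d,\{d\})=\mu(d)$ in (\ref{step}) gives $c\in U_i$. So if one of $U_1,U_2$ is nonempty, both are, and the pair is closed. The last claim holds because $\IA_i$ and $\PR_i$ are attainable. //

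\medskip
Take, for instance, the irredundant games in which iterated admissibility gives a unique prediction. By Theorems 3.1 and 3.4, \emph{every} Borel best-reply invariant rule that picks a choice of $i$ from the smallest closed pair is played, in all these games, by one normal type of a plain frame.

In general no polynomial-time test can replace Definition 2.3 in deciding $c\lhd A$, unless $\mathrm{P}=\mathrm{PSPACE}$.

\hd{Theorem 3.5 (Hardness).} Given an irredundant game with payoffs in $\{0,1\}$ and a set $A\subseteq C_2$, it is PSPACE-hard to decide whether $A$ contains an attainable set.

\hd{Proof.} A set $A$ contains an attainable set if and only if $d\lhd A$ for some $d$. One direction is immediate. For the other, apply Lemma 3.4 with $\U=\{u\}$ to a scheme in $W_u^{2,d,A}$, and then use Lemma 3.1(b).

Consider a complete deterministic automaton with states $Q$, where $|Q|\ge2$, and alphabet $\Sigma$. Write $q\cdot w$ for the state reached from $q$ by the word $w$. Given $A\subseteq Q$, it is PSPACE-complete to decide whether $Q\cdot w\subseteq A$ for some $w$ (Berlinkov et al. \cite{bfs17}, Theorem 3).

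Let $C_1=Q\times\Sigma$ and let $C_2$ be the disjoint union of $Q$ and $\Sigma$. When $(q,a)$ and $d$ are chosen, player 1 gets $1$ if $d\in\{q,a\}$, and player 2 gets $1$ if $d=q\cdot a$. All other payoffs are $0$. The choice $(q,a)$ is the only best reply to $\frac12q+\frac12a$. Every best reply of player 2 has the form $q\cdot a$, and this is the only best reply to $(q,a)$. So the game is irredundant.

Some $d$ satisfies $d\lhd Q$, because all best replies of player 2 lie in $Q$. Suppose that $d\lhd B\subseteq Q$ and $a\in\Sigma$. Use the point mass on $(d,B)$ in (\ref{step}), with a $\tau$ under which $a$ is strictly the most likely letter. This gives $c\lhd B\times\{a\}$ for some $c$. One more step gives $d'\lhd B\cdot a$ for some $d'$. Hence $Q\cdot w\subseteq A$ implies $d\lhd A$ for some $d$.

For the converse we need the following observation. Let $p$ be a distribution on nonempty subsets of $Q$, and let $t:Q\to\mathbb R$. Call $q$ a \emph{winner} if it maximizes $(\mu(q),t(q))$ lexicographically for some $\mu\in\sum_Bp(B)\Delta(B)$. Then some $B$ in the support of $p$ consists of winners.

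To see this, choose $\sigma_B\in\Delta(B)$ so that $\mu=\sum_Bp(B)\sigma_B$ minimizes $\sum_q\mu(q)^2$. Let $q$ win at $\mu$, and take $B$ with $p(B)\sigma_B(q)>0$. Every other $q'\in B$ has $\mu(q')=\mu(q)$, since otherwise moving a little mass of $\sigma_B$ from $q$ to $q'$ would lower the sum of squares. That same move therefore makes $q'$ the only maximizer. So all of $B$ are winners.

We now show by induction that every set in a pair of $\K_2^n$ contains some $Q\cdot w$, and every set in a pair of $\K_1^n$ contains some $(Q\cdot w)\times\{a\}$. For $n=0$ take the empty word. In (\ref{step}), shrink each $B$ to a subset of the stated form. For player 1, apply the observation with $t(q)=\tau(q)$, and take a letter $a$ maximizing $\tau(a)$. For player 2, the payoff of a state is its probability under the image of the belief by $(q,a)\mapsto q\cdot a$. Apply the observation to the sets $Q\cdot wa$, with $t$ the image of $\tau$. This completes the induction, so $d\lhd A$ implies $Q\cdot w\subseteq A$ for some $w$. //

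\section{Concluding Remarks}

Liu \cite{l18a} suggested that the use of rationality distinguishes iterated admissibility from proper rationalizability. By Theorem 3.3, both follow from common full belief in rationality under game-independent beliefs about utility functions. What distinguishes them is the kind of alternative utility function they need. On irredundant games, iterated admissibility can be obtained from alternatives unrelated to $u$. Proper rationalizability depends on how choices that are never optimal are ranked, and rational behavior reveals this ranking only if the alternatives retain information about $u$.

The classification also shows where the force of the conditions in \cite{l18a} lies. In the frames of Lemma 3.4, a normal type deems every original type that she considers possible infinitely more likely than any other type. This is the analogue of prior belief in $u$, and it is compatible with every concept in Theorem 3.1. In Example 2.1 it is compatible with $b$ being the only possible choice, although iterated admissibility selects $a$. So some further requirement, such as that every good choice be supported, is needed to single out iterated admissibility.

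The frames we construct are countably infinite and depend on the game form and on the concept. We do not require them to have a common prior, and we do not offer them as descriptions of how people reason. Their role is to show that no restriction beyond invariance and attainability follows from the framework itself. We have not classified the concepts obtainable from finite frames, from frames with a common prior, or from limits of ordinary probabilistic models.

\end{document}
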